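# Certified Replay: A Meta-Algorithm for Warm-Starting Any Bandit Algorithm with Near-Optimal Data Use

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm can be warm-started by reading an entire historical dataset. Banerjee, Sinclair, Tambe, Xu and Yu showed that their Artificial Replay attains the same regret from a subset of the data, provided the base algorithm is deterministic and satisfies *independence of irrelevant data* (IIData). They left open whether its data use is optimal. We remove their assumption and answer this question. Our meta-algorithm, Certified Replay, reproduces the whole action sequence of the full warm start with probability $1-\delta$, for every base algorithm and every $\delta\ge0$. For finitely supported rewards, its data use is near-optimal on every dataset. For index algorithms with binary rewards, including Thompson sampling, it is optimal up to a universal constant under a mild condition on $\delta$. In general the ratio is governed by a *witness number* $w$, and our dependence on $w$ is tight up to $\log w$. Artificial Replay itself can read exponentially more data than is needed to match the regret of the full warm start.

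## 1. Introduction

Bandit algorithms are seldom deployed with no prior information. A recommender system has logs, and a conservation agency has patrol records. The simplest way to use such data is **Full Start**, which hands every record to a base algorithm before the first round. Its cost grows with the number $H$ of records, whether or not they affect any decision.

Banerjee et al. (2022) proposed **Artificial Replay** as an alternative. When the base algorithm proposes an action, it receives an unused record related to that action. The action is played online only if no such record remains. Their main result (Theorem 2) is that Artificial Replay and Full Start have identically distributed actions and regret under IIData. This property requires that the base algorithm be deterministic, and that data unrelated to its current choice never change that choice.

### 1.1. Data Inefficiency of Artificial Replay

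IIData excludes Thompson sampling. It also excludes ordinary UCB, since a good observation on another arm can change the choice.

Even under IIData, the savings come only from poor actions. Consider two arms with success rates $3/4$ and $1/4$ and with $H/2$ records each. Artificial Replay reads all $H/2$ records of the better arm before playing it once. Yet a sample whose size does not depend on $H$ predicts, with high confidence, what Full Start will do. This raises two questions.

- *Can every base algorithm be coupled to its full warm start while reading data only as needed?*
- *How few records suffice, and can one meta-algorithm approach this number on every dataset?*

### 1.2. Our Contributions

Our first contribution is **Certified Replay**, which keeps a confidence set for the historical dataset itself. It acts once all datasets in this set lead Full Start to the same action. It matches Full Start at all times with probability $1-\delta$. The base algorithm may be randomized and time-dependent, and need not satisfy IIData. At $\delta=0$ the coupling is exact.

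Our second and main contribution is instance optimality (Theorem 1). Every base algorithm has a witness number $w$, which is at most the number $K$ of distinct historical actions and at most $2$ for index algorithms. Certified Replay reads at most $w$ times as much as any exact coupling. When rewards take $m$ values, its cost is within a factor
$$O\left(m\,w\log(2w)\left[1+\frac{\log(mK\log(Q+3))}{\log(1/\delta)}\right]\right)$$
of the least cost $Q$ of any coupling with error $\delta$. This holds for every dataset, random seed and horizon. A factor $\Omega(w)$ is necessary (Theorem 2).

Finally, we give explicit bounds that do not grow with $H$. For Thompson sampling with distinct means, a number of records polylogarithmic in the horizon $T$ suffices (Theorem 3). For UCB, $O(\sum_a\Delta_a^{-2}\log T)$ records suffice to match the regret of Full Start, and this order is necessary (Theorems 4 and 5). On the same instances Artificial Replay reads $\Omega(T)$ records.

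### 1.3. Related Work

**Historical Data and Bandits.** Shivaswamy and Joachims (2012) analyzed Full Start for UCB, and Cheung and Lyu (2024) proved matching regret lower bounds. Agrawal et al. (2023) study best-arm identification with offline data, and Sentenac et al. (2025) balance optimism and pessimism. These works do not charge for reading the history. Meng et al. (2026) use replay to compare two bandit algorithms. The closest work is Banerjee et al. (2022), whose model and measure of data efficiency we adopt.

**Subsampling.** Predicting a full-data decision from a subsample is an established idea (Maron and Moore 1993, Domingos and Hulten 2000, Bardenet et al. 2014). Chen and Ghahramani (2016) fix a sampler's noise and treat one draw as best-arm identification in a finite population. Part (a) of our main theorem applies this idea to a whole bandit run. The new content is the optimality guarantee.

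**Witness Sets.** We borrow witness sets and their counting argument from computing under uncertainty, where queries refine or reveal uncertain values without sampling error (Bruce et al. 2005, Erlebach et al. 2008). Sampling a leader together with a challenger is the LUCB rule of Kalyanakrishnan et al. (2012).

**Instance-Optimal Sampling.** Chen et al. (2017) give nearly instance-optimal algorithms for a single general question about Gaussian arms. They also use an OR-type lower bound, as we do. Narayanan et al. (2024) study instance-optimal estimation of means and quantiles, where a doubly logarithmic factor like ours appears. Our questions arrive online, share their samples, and concern a finite dataset. In that setting the usual KL lower bound can be vacuous, because the divergence between two datasets can be infinite.

## 2. Preliminaries

Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences. All maps are assumed measurable.

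### 2.1. General Bandit Model

**Historical Data.** The action set is arbitrary and rewards lie in a known set $\mathcal R\subseteq[0,1]$. The history consists of $K$ groups with known sizes $H_a$, and $H=\sum_aH_a$. Usually a group holds the records of one action. It can also hold those of one cell of a discretization.

Let $x_a$ be the multiset of rewards in group $a$, and let $\mathcal X_a$ be the set of all multisets of $H_a$ elements of $\mathcal R$. The dataset is $x\in\mathcal X=\prod_a\mathcal X_a$. The groups are stored in independent, uniformly random orders. For i.i.d. records this holds without shuffling. A *read* of a group reveals its next record, and a group is *exhausted* when no record remains.

**Online Structure.** A *base algorithm* $\Pi$ chooses the action $A_t$ as an arbitrary function of $t$, $x$, the online history and a random seed. As in the formal model of Banerjee et al., it does not use the order of the historical records.

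Let $\omega$ collect the seed and the randomness of the online feedback, so that the feedback is determined by $\omega$ and the actions taken. Full Start then plays a deterministic sequence $F_T(x,\omega)=(A_1,\dots,A_T)$. We write $F(x)$ when $\omega$ and $T$ are fixed.

Regret is $\sum_{t\le T}(\mu^\star-\mu_{A_t})$, where $\mu_a$ is the mean reward of $a$ and $\mu^\star$ is the optimal mean. We write $\mathrm{Reads}_T(\pi)$ for the number of records a policy $\pi$ reads in $T$ rounds.

**Definition 1 (Faithful policy).** A policy is *$\delta$-faithful* if, for every $x$ and $\omega$, it plays $F_T(x,\omega)$ with probability at least $1-\delta$. Its *cost* at $(x,\omega)$ is the least integer $Q$ with $\mathbb P(\mathrm{Reads}_T\le Q)\ge0.95$. These probabilities are over the stored orders and the policy's own coins. Let $Q^\star_\delta(x,\omega,T)$ be the least cost at $(x,\omega)$ of any $\delta$-faithful policy.

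The policy attaining $Q^\star_\delta$ may know $\omega$ and $T$ and be tuned to $x$. It need only remain faithful on other datasets. By Markov's inequality, a policy's cost is at most $20$ times its expected number of reads.

### 2.2. $K$-armed Bandits

Here the groups are the $K\ge2$ arms. All rewards are independent, and historical and online rewards of an arm have the same distribution. Let $M_a$ and $S_a$ be the current count and sum of all rewards of arm $a$, both historical and online. Our two running examples play the arm with the largest index:
$$\text{UCB: }\ \frac{S_a}{M_a}+\sqrt{\frac{2\log T}{M_a}},\qquad\quad \text{Gaussian Thompson sampling: }\ \frac{S_a}{M_a+1}+\frac{\zeta_{a,t}}{\sqrt{M_a+1}}.$$
We take $T\ge 2$. The UCB index is infinite when $M_a=0$, the $\zeta_{a,t}$ are independent standard normals, and ties follow a fixed order.

For a unique best arm $a^\star$, put $\Delta_a=\mu^\star-\mu_a$ for $a\ne a^\star$, and $\Delta_{a^\star}=\min_{a\neq a^\star}\Delta_a$.

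## 3. Certified Replay for Harnessing Historical Data

### 3.1. Case Study: Thompson Sampling

Suppose we draw the $\zeta_{a,t}$ before looking at the history. Each index is then a known monotone function of that arm's historical average. A subsample gives an interval for the average, and hence for the index. If one interval lies above all the others, we know Full Start's action. Otherwise we read more from two arms in contention.

The historical averages never change. The same intervals therefore serve every round, with no union bound over time.

### 3.2. Confidence Sets over Datasets

We track statistics $\phi_1,\dots,\phi_m:\mathcal R\to[0,1]$. The default is $m=2$, with $\phi_1(r)=r$ and $\phi_2(r)=1-r$. In Theorem 1(c), $\mathcal R$ has $m$ elements and we use their indicators. The two choices coincide for binary rewards. Let $\bar\phi_j(x_a)$ be the average of $\phi_j$ over $x_a$, and define
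$$\psi(u,v)=u\log\frac uv-u+v,\qquad \beta_k=\log\frac{2mK(k+1)(k+2)}{\delta}.$$
Here $\psi(0,v)=v$, $\psi(u,0)=\infty$ for $u>0$, and $\beta_k=\infty$ when $\delta=0$.

Let $s_{ajk}$ be the sum of $\phi_j$ over the first $2^k$ records of group $a$. Suppose $n_a\ge1$ records of the group have been read, and let $k=\lfloor\log_2n_a\rfloor$. The set $\mathcal B_a$ consists of all $x'_a\in\mathcal X_a$ that contain these $n_a$ records and satisfy
$$\psi\big(s_{ajk},\,2^k\bar\phi_j(x'_a)\big)\le\beta_k\quad\text{for all }j.\tag{1}$$
If this set is empty, we drop condition (1). If $n_a=0$, we set $\mathcal B_a=\mathcal X_a$. The *confidence box* is $\mathcal B=\prod_a\mathcal B_a$.

### 3.3. Witness Sets

Fixing the round, the online history and the seed turns $\Pi$ into a *decision map* $f$ from $\mathcal X$ to actions. A *box* is any product of nonempty subsets of the $\mathcal X_a$.

**Definition 2 (Witness number).** A set $W\subseteq[K]$ is a *witness* for $f$ on a box if, for every $x$ in the box, some $x'$ in the box agrees with $x$ outside $W$ and has $f(x')\ne f(x)$. The *witness number* of $\Pi$ is the least $w\ge1$ such that every decision map has a witness of size at most $w$ on every box where it is not constant.

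The set $[K]$ is a witness whenever $f$ is not constant, so $w\le K$. An exhausted group has $|\mathcal B_a|=1$ and can be removed from any witness on the confidence box.

### 3.4. Certified Replay

> **Algorithm 1: Certified Replay$(\Pi,\delta)$**
>
> For $t=1,2,\dots$:
> 1. Let $f_t$ be the decision map given by the seed and the online history.
> 2. While $f_t$ is not constant on $\mathcal B$, take a *reading step*: choose a witness $W$ of at most $w$ unexhausted groups, read one record from each, and update $\mathcal B$.
> 3. Play the value of $f_t$ on $\mathcal B$ and observe the feedback.

Witnesses are chosen by any fixed rule. The loop ends because the history is finite.

## 4. Theoretical Analysis of Certified Replay

### 4.1. Regret Couplings without IIData

**Theorem 1 (Coupling with Near-Optimal Data Use).** *Let $\Pi$ be any base algorithm, let $w$ be its witness number, and let $\delta\in[0,1)$. Write $\mathrm{CR}$ for Certified Replay$(\Pi,\delta)$. For every dataset $x$ there is an event $G$, depending only on the stored orders, with $\mathbb P(G)\ge1-\delta$, such that the following hold for every $\omega$ and $T$.*

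*(a) On $G$, $\mathrm{CR}$ and Full Start take the same action in every round. Hence the laws of their regrets are within $\delta$ in total variation, and are equal if $\delta=0$.*

*(b) For every $0$-faithful policy $\pi$, almost surely on $G$,*
$$\mathrm{Reads}_T(\mathrm{CR})\le w\cdot\mathrm{Reads}_T(\pi).$$

*(c) Suppose $|\mathcal R|=m$ and $0<\delta\le1/100$, and put $Q=Q^\star_\delta(x,\omega,T)$. Then*
$$\mathbb E\big[\mathrm{Reads}_T(\mathrm{CR})\,\mathbf 1_G\big]\le C\,m\,w\log(2w)\,\ell\,Q,\qquad \ell=1+\frac{\log(mK\log(Q+3))}{\log(1/\delta)}.$$
*The cost of $\mathrm{CR}$ obeys the same bound with a larger $C$.*

Since $Q\le H$, we have $\ell\le2$ whenever $\delta\le1/(mK\log(H+3))$. The theorem makes no assumption on how the dataset was generated.

*Proof Sketch.* Let $G$ be the event that $x$ passes every test (1). Then $x\in\mathcal B$ throughout, which gives (a). Each reading step exhibits another dataset that differs from $x$ only on $W$ and changes Full Start's actions. An exact competitor must rule it out, which gives (b).

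For (c), let $q_a$ be the competitor's expected number of reads of group $a$. A change of measure, stopped while the competitor has seen at most half of our own sample, shows roughly that $\sum_{a\in W}q_a/n_a\gtrsim1/(m\ell)$ at every step. Summing over steps gives the bound. Full proofs of all results are in Appendix A.

Part (a) holds for any policy that acts only when $f_t$ is constant on $\mathcal B$, however it chooses its reads. Under IIData, Artificial Replay is such a policy with $\delta=0$: when it acts, the unread records cannot change the decision. Thus the coupling theorem of Banerjee et al. is a special case, and Artificial Replay is one of the competitors in (b) and (c).

The next result shows that the factor $w$ is needed, and that exactness can be very costly.

**Theorem 2 (Limits of Coupling).**

*(a) For every $w\ge1$ there is a base algorithm with binary rewards and witness number at most $w$ with the following property. For $\delta\le1/100$, every $\delta$-faithful policy has cost at least $0.93w$ on some dataset on which a $0$-faithful policy reads a single record.*

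*(b) Let $\Pi$ be UCB or Gaussian Thompson sampling, with $K=2$ and $H_1=H_2=H/2$. Suppose a policy's first action has the same law as Full Start's under Bernoulli means $(3/4,1/4)$ and under $(1/4,3/4)$. Then it reads at least $H/144-1$ records in expectation on each instance.*

### 4.2. Case Study: Thompson Sampling

Allowing $\delta>0$ removes the dependence on $H$, however unevenly the history covers the arms.

**Theorem 3.** *Let $\Pi$ be Gaussian Thompson sampling, and suppose $g=\min_{a\ne b}|\mu_a-\mu_b|>0$. For all $(H_a)$ and all $\delta,\eta\in(0,1)$, with probability at least $1-\delta-\eta$, Certified Replay plays the actions of Full Start and*
$$\mathrm{Reads}_T(\mathrm{CR})\le\frac{CK^3}{g^6\eta^2}\log^5\frac{8KT}{g\delta\eta}.$$

We have not optimized these exponents. For binary rewards, Theorem 1(c) shows that the actual number of reads is near-optimal.

### 4.3. Case Study: UCB

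If we only want regret no larger than Full Start's, we can stop reading once the best arm is known. Take $\delta=T^{-2}$ and $e_a=\sqrt{(\log T)/M_a}$. Let $\mu_a^+$ and $\mu_a^-$ be the supremum and infimum of $S_a/M_a$ over $\mathcal B_a$. If $M_a=0$, set $\mu_a^\pm=0$ and $e_a=\infty$. Define
$$U_a=\mu_a^++\sqrt2\,e_a,\qquad V_a=\mu_a^++\sqrt{1.5}\,e_a.$$

> **Algorithm 2: Certified Replay with commitment, for UCB**
>
> In each round, repeat the following with $b=\arg\max_aU_a$ (ties as in UCB) and $c=\arg\max_{a\ne b}V_a$.
> 1. If $b$ is exhausted, play $b$ and go to the next round.
> 2. Otherwise, if $\mu_b^--\sqrt{1.5}\,e_b>V_c$, play $b$ in all remaining rounds.
> 3. Otherwise, read one record of $b$, and one of $c$ unless $c$ is exhausted.

**Theorem 4.** *For all $(H_a)$, with probability at least $1-(2K+1)/T^2$, Algorithm 2 incurs no more regret than Full Start(UCB) in any round. If the best arm is unique, then on the same event it reads at most*
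$$2\sum_{a}\min\left\{H_a,\ \frac{C}{\Delta_a^2}\log\Big(KT\log\frac3{\Delta_a}\Big)\right\}$$
*records. In particular, its expected regret exceeds that of Full Start by at most $(2K+1)/T$.*

The matching lower bound applies to all policies with comparable regret, faithful or not.

**Theorem 5.** *Fix $K$ and let $H_a=T$ for all $a$. Suppose that on every Bernoulli instance, the expected regret of $\pi_T$ exceeds that of Full Start(UCB) by at most $1$. Then on every Bernoulli instance with means in $[1/4,3/4]$ and a unique best arm,*
$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathrm{Reads}_T(\pi_T)}{\log T}\ge\sum_{a\ne a^\star}\frac1{15\Delta_a^2}.$$

On these instances Algorithm 2 matches the lower bound up to a universal constant, since its failure event contributes $O(K^2/T)$ expected reads.

Now consider Artificial Replay with any base algorithm, in its $K$-armed form where each arm is related only to itself. It either reads all $T$ records of $a^\star$ or never plays $a^\star$. If its expected regret is $o(T)$, it therefore reads at least $(1-o(1))T$ records in expectation. This answers the question of its optimal data efficiency in the negative.

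## 5. Algorithms with Small Witness Number

An *index algorithm* gives each group $a$ an index depending only on $x_a$, the round, the online history and the seed. It plays the $d$ groups with the largest indices, breaking ties in a fixed order.

With $d=1$, this covers UCB, KL-UCB, MOSS, $\varepsilon$-greedy and fixed-discretization UCB for metric bandits. It also covers Thompson sampling with any product prior, by taking the index to be a posterior quantile at a uniformly random level. With $d>1$, it covers their top-$d$ combinatorial versions.

**Theorem 6.** *Every index algorithm has witness number at most $2$. Consequently, for binary rewards and $0<\delta\le\min\{1/100,\,1/(2K\log(H+3))\}$, the cost of Certified Replay is at most $C\,Q^\star_\delta(x,\omega,T)$ for all $x$, $\omega$ and $T$.*

For binary rewards, $\mathcal B_a$ is an interval of possible success counts, because $\psi$ is convex in its second argument. If the indices are monotone in this count, each step needs only $O(K)$ index evaluations at the endpoints.

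## 6. Conclusion

Every base algorithm can be coupled to its full warm start without IIData. For finitely supported rewards, one meta-algorithm does so with near-optimal data use on every dataset.

Several limitations remain. (i) Theorem 1(c) needs finitely many reward values and leaves a gap of $\log w$. (ii) Its benchmark consists of policies that reproduce Full Start under the same seed, and matching a randomized algorithm only in law may be cheaper. (iii) We count records read. For a general base algorithm, testing constancy on a box and finding a small witness may be computationally expensive.

## Appendix A. Omitted Proofs

### A.1. Properties of $\psi$

The function $\psi$ is homogeneous of degree one.

**Lemma 1.** *For $u,v,s>0$:*

1. *$\dfrac{(u-v)^2}{2\max(u,v)}\le\psi(u,v)\le\dfrac{(u-v)^2}{v}$, and this also holds for $u=0$.*
2. *$\psi(u-c,v-c)\le2\psi(u,v)$ for $0\le c\le\min(u,v)/2$.*
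3. *$\psi(u,v)\le(2+u/s)\,\psi(s,v)+2(u-s)^2/s$.*

*Proof.* We have $\psi(u-c,v-c)=\int_v^u\frac{u-y}{y-c}\,dy$. This gives item 2, and with $c=0$ it gives the lower bound in item 1. The upper bound follows from $\log z\le z-1$.

For item 3, let $y=\log(s/v)$. Then
$$\psi(u,v)=\psi(u,s)+\psi(s,v)+(u-s)y,\qquad \psi(s,v)=s(y-1+e^{-y}).$$
For $|z|<1$, maximizing over $y$ gives
$$zy-(y-1+e^{-y})\le z+(1-z)\log(1-z)\le z^2.$$
Take $z=(u-s)/\max(u,s)$ and multiply by $\max(u,s)$. This yields $(u-s)y\le(1+u/s)\psi(s,v)+(u-s)^2/s$. Finally, bound $\psi(u,s)$ by item 1. ∎

**Lemma 2.** *Let $s$ be the sum of a fixed number of values drawn without replacement from a finite population in $[0,1]$, and let $u=\mathbb Es$. Then $\mathbb P(\psi(s,u)>y)\le2e^{-y}$ for $y\ge0$.*

*Proof.* By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of $s$ is at most its value under sampling with replacement. Hence $\mathbb Ee^{\lambda s}\le\exp(u(e^\lambda-1))$ for all real $\lambda$. Chernoff's method bounds $\mathbb P(s\ge z)$ for $z\ge u$, and $\mathbb P(s\le z)$ for $0\le z\le u$, by $e^{-\psi(z,u)}$. On each side of $u$, apply this to the nearest attainable $z$ with $\psi(z,u)>y$. ∎

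### A.2. Proof of Theorem 1(a) and (b)

Let $G$ be the event that the true $x_a$ satisfies (1) for all $a$ and all $k$ with $2^k\le H_a$. By Lemma 2,
$$\mathbb P(G^c)\le\sum_{k\ge0}2mKe^{-\beta_k}=\delta.$$

**Part (a).** On $G$ we have $x\in\mathcal B$ at all times, so the action played in round $t$ is $f_t(x)$. By induction on $t$, Certified Replay and Full Start have the same online history. Averaging over $x$ and $\omega$ gives the statement about laws. ∎

**Lemma 3.** *On $G$, consider a reading step in a round $t\le T$, with witness $W$. Some $x'\in\mathcal B$ agrees with $x$ outside $W$ and has $F(x')\ne F(x)$.*

*Proof.* Since $x\in\mathcal B$, Definition 2 gives $x'\in\mathcal B$ that agrees with $x$ outside $W$ and has $f_t(x')\ne f_t(x)$. If $F(x')$ and $F(x)$ agree before round $t$, they generate the same online history. They then differ in round $t$. ∎

**Part (b).** Let $N_a$ be the number of records that $\pi$ reads from group $a$ in $T$ rounds. Suppose that at some step $n_a\ge N_a$ for every $a\in W$. The dataset $x'$ of Lemma 3 then contains every record that $\pi$ reads. So $x'$ has an ordering on which $\pi$, with the same coins, behaves exactly as on $x$. It errs on one of the two datasets.

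There are finitely many orders and steps, so only finitely many ordered datasets arise in this way. On each of them $\pi$ errs with probability zero. Thus, almost surely on $G$, every step increases some $n_a$ that is below $N_a$. There are at most $\sum_aN_a$ steps, each with at most $w$ reads. ∎

### A.3. Proof of Theorem 1(c)

Put $L=\log(1/\delta)\ge\log100$. Identify $x_a$ with its vector $(x_{aj})_{j\le m}$ of counts of each reward value.

Take a $\delta$-faithful policy of cost $Q$ at $(x,\omega)$, and abort it if it requests more than $Q$ reads. Call this the *competitor*. Let $q_a$ be its expected number of reads of group $a$ under $x$, so that $\sum_aq_a\le Q$. Let $\mathcal S$ be the event that it finishes and plays $F(x)$. Then
$$\mathbb P_x(\mathcal S)\ge0.94,\qquad \mathbb P_{x'}(\mathcal S)\le\delta\ \text{ whenever }F(x')\ne F(x).\tag{2}$$

**Lemma 4 (Stopped change of measure).** *Let $x'$ agree with $x$ outside a set $W$ of nonempty groups, with $F(x')\ne F(x)$. For $a\in W$, fix integers $0\le s_{aj}\le\min(x_{aj},x'_{aj})$. Put $J_a=\{j:s_{aj}\ge1\}$ and*
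$$\rho_a=\frac1{H_a}\left[4\sum_j\frac{x_{aj}}{s_{aj}+1}+\frac8L\sum_{j\in J_a}\psi(x_{aj},x'_{aj})+\frac4L\sum_{j\notin J_a}x'_{aj}\right].$$
*Then $\sum_{a\in W}q_a\rho_a\ge2/5$.*

*Proof.* Run the competitor on $x$. Let $c_{aj}$ count the records of value $j$ read so far from group $a$, and let $c_a=\sum_jc_{aj}$. Call the state *tame* if $c_{aj}\le s_{aj}/2$ for all $a\in W$ and all $j$. Once lost, tameness never returns. A *tame read* is a read of a group in $W$ made from a tame state.

*Losing tameness.* In a tame state $c_a\le H_a/2$ for $a\in W$. So a tame read of $a$ returns $j$ with probability
$$\frac{x_{aj}-c_{aj}}{H_a-c_a}\le\frac{2x_{aj}}{H_a}.$$
The expected number of tame reads of $a$ returning $j$ is therefore at most $2q_ax_{aj}/H_a$. Tameness is lost only if this number reaches $(s_{aj}+1)/2$ for some $a$ and $j$. By Markov's inequality, this has probability at most
$$P_1=\sum_{a\in W}\frac{4q_a}{H_a}\sum_j\frac{x_{aj}}{s_{aj}+1}.$$

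*Accumulated evidence.* Give a tame read of $a$ that returns $j\in J_a$ the score
$$\log\frac{x_{aj}-c_{aj}}{x'_{aj}-c_{aj}},$$
using the counts before the read. The numerator and denominator are both positive. Give the read score $0$ if $j\notin J_a$; such a read ends tameness. Let $Z$ be the total score.

The conditional mean score of a tame read of $a$ is
$$\frac1{H_a-c_a}\sum_{j\in J_a}\Big[\psi(x_{aj}-c_{aj},\,x'_{aj}-c_{aj})+x_{aj}-x'_{aj}\Big].$$
Both count vectors sum to $H_a$, so $\sum_{j\in J_a}(x_{aj}-x'_{aj})\le\sum_{j\notin J_a}x'_{aj}$. By Lemma 1(2),
$$\mathbb E_xZ\le P_2:=\sum_{a\in W}\frac{2q_a}{H_a}\Big[2\sum_{j\in J_a}\psi(x_{aj},x'_{aj})+\sum_{j\notin J_a}x'_{aj}\Big].$$

Under $\mathbb P_x$, the running likelihood ratio of $x'$ to $x$ is a nonnegative supermartingale starting at $1$. It takes the value $e^{-Z}$ at some time: just after the last tame read, or just before it if that read returns $j\notin J_a$. (With no tame read, $Z=0$.) The maximal inequality gives $\mathbb P_x(Z\le-y)\le e^{-y}$. Hence $\mathbb E_xZ^-\le1$ and $\mathbb E_xZ^+\le P_2+1$.

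*Change of measure.* Let $\mathcal D$ be the event that $\mathcal S$ holds, the state stays tame, and $Z\le L/2$. On $\mathcal D$, the likelihood ratio of the whole run is $e^{-Z}\ge\sqrt\delta$. By (2), $\delta\ge\sqrt\delta\,\mathbb P_x(\mathcal D)$, so $\mathbb P_x(\mathcal D)\le0.1$. Therefore
$$0.94\le\mathbb P_x(\mathcal S)\le0.1+P_1+\frac{2(P_2+1)}L.$$
Since $2/L<0.44$, we obtain $\sum_{a\in W}q_a\rho_a=P_1+2P_2/L\ge2/5$. ∎

Lemma 4 is a deterministic inequality for the numbers $q_a$. We may therefore apply it with $x'$ and $s_{aj}$ taken from a run of Certified Replay.

**Step 1: one reading step.** Work on $G$, and take $x'$ from Lemma 3. For $a\in W$ with $n_a=0$, choose $s_{aj}=0$. Then $\rho_a=4+4/L\le5$.

For $a\in W$ with $2^k\le n_a<2^{k+1}$, choose $s_{aj}=s_{ajk}$. This is allowed because $x_a$ and $x'_a$ both contain the records read. Put
$$u_j=\frac{2^kx_{aj}}{H_a},\qquad v_j=\frac{2^kx'_{aj}}{H_a},\qquad Y_{ajk}=1+\frac{(u_j-s_{ajk})^2}{s_{ajk}+1}.$$
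Note that $Y_{ajk}$ does not depend on $x'$. We have three bounds.

- For every $j$, $u_j/(s_{ajk}+1)\le Y_{ajk}$, because $z-1\le z^2$ for $z=u_j-s_{ajk}$.
- For $j\notin J_a$, condition (1) gives $v_j=\psi(0,v_j)\le\beta_k$.
- For $j\in J_a$, use Lemma 1(3), condition (1), and $1/s\le2/(s+1)$ for $s\ge1$. They give $\psi(u_j,v_j)\le(2+2Y_{ajk})\beta_k+4Y_{ajk}\le8\beta_kY_{ajk}$.

Write $\ell_k=\beta_k/L\ge1$. By homogeneity of $\psi$,
$$\rho_a\le68\,\ell_k2^{-k}\sum_jY_{ajk}.$$
For $0\le n<H_a$, define
$$z_a(0)=13q_a,\qquad z_a(n)=170\,q_a\ell_k2^{-k}\sum_jY_{ajk}\quad\text{for }2^k\le n<2^{k+1}.$$
By Lemma 4, every reading step on $G$ in the first $T$ rounds satisfies
$$\sum_{a\in W}z_a(n_a)\ge1.\tag{3}$$

**Step 2: counting steps.** Let $\chi(z)=\min\{1,z,2wz^2\}$. Then (3) implies $\sum_{a\in W}\chi(z_a(n_a))\ge1/2$. This is clear if some term of (3) is at least $1$. Otherwise, the terms below $1/(2w)$ total at most $1/2$, and $\chi$ leaves the others unchanged.

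A pair $(a,n_a)$ with $a\in W$ occurs in at most one step, since that step increases $n_a$. Hence
$$\mathrm{Reads}_T(\mathrm{CR})\,\mathbf 1_G\le2w\sum_a\sum_{n<H_a}\chi(z_a(n)).\tag{4}$$

**Step 3: moments.** Abbreviate $s=s_{ajk}$, $u=u_j$ and $D=\psi(s,u)$. Lemma 1(1) gives $(u-s)^2\le2\max(u,s)D$.

If $u\le2(s+1)$, then $Y_{ajk}\le1+4D$. Otherwise $u^2/4\le(u-s)^2\le2uD$, so $u\le8D$ and $Y_{ajk}\le1+16D^2$. Lemma 2 now gives $\mathbb EY_{ajk}^2\le C$.

By Minkowski's inequality, $\|z_a(n)\|_2\le y_a\ell_k2^{-k}$ with $y_a=Cmq_a$. Since $\mathbb E\chi(z)\le\chi(\|z\|_2)$,
$$\sum_{n<H_a}\mathbb E\chi(z_a(n))\le13q_a+\sum_{k\ge0}\min\big\{2^k,\ y_a\ell_k,\ 2w(y_a\ell_k)^22^{-k}\big\}.\tag{5}$$

**Step 4: summation.** Let $\Xi=mK(Q+3)$ and $k_0=\lceil4\log_2\Xi\rceil$. Since $k_0\le CmK\log(Q+3)$, we have $\ell_{k_0}\le C\ell$.

For $k\le k_0$, bound $y_a\ell_k$ by $y=y_a\ell_{k_0}$. The terms with $2^k\le y$ total at most $2y$. So do the terms with $2^k>2wy$. At most $1+\log_2(2w)$ terms lie between, and each is at most $y$.

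For $k>k_0$, use $\ell_k\le(k+1)\ell_0$. Since $w\le K$, $q_a\le Q$ and $\ell_0\le CmK$, we have $2wy_a\ell_0\le C\Xi^2$. These terms therefore total at most
$$Cy_a\ell_0\,\Xi^2\sum_{k>k_0}(k+1)^22^{-k}\le Cy_a\ell_0\,\Xi^22^{-k_0/2}\le Cy_a\ell_0.$$

Thus (5) is at most $Cmq_a\ell\log(2w)$. Substituting in (4) proves the expectation bound. By Markov's inequality, the number of reads exceeds $25$ times that bound with probability at most $0.04+\delta\le0.05$. This bounds the cost. ∎

### A.4. Proof of Theorem 6

Regard each index, together with its group's tie-breaking rank, as an element of one totally ordered set. Indices of different groups are then distinct. Fix a box on which $f$ is not constant, and let $\mathcal I_a$ be the set of indices that group $a$ can take on it. Pick any $y$ in the box, and let $S=f(y)$ be its set of $d$ groups.

Downward-closed subsets of a total order are nested, and so are upward-closed ones. Choose $c\notin S$ whose $\mathcal I_c$ has the largest downward closure. Choose $b\in S$ whose $\mathcal I_b$ has the largest upward closure. Then $c$ can be placed at or above any possible index of a group outside $S$. Likewise, $b$ can be placed at or below any possible index of a group in $S$.

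We show that $\{b,c\}$ is a witness. Let $x$ be in the box.

Suppose first that $f(x)=S$. Since $f$ is not constant, somewhere in the box a group outside $S$ outranks one in $S$. We can therefore change $x_b$ and $x_c$ so that $c$ outranks $b$.

Suppose instead that $f(x)\ne S$, and take $i\in f(x)\setminus S$ and $j\in S\setminus f(x)$.

- If $c\notin f(x)$, change $x_c$ so that $c$ outranks $i$.
- If $b\in f(x)$, change $x_b$ so that $j$ outranks $b$.
- Otherwise $c\in f(x)$ and $b\notin f(x)$. Replace $x_b,x_c$ by $y_b,y_c$, so that $b$ outranks $c$.

In every case a group outside $f(x)$ now outranks one inside it, so the action changes. The cost bound follows from Theorem 1(c) with $m=2$, $w\le2$ and $\ell\le2$. ∎

### A.5. Proofs of Theorems 3 and 4

We first record the precision of the box. Since $\phi_1(r)=r$, Lemma 1(1) shows that a multiset passing (1) has average within $\sqrt{2\beta_k/2^k}$ of $s_{a1k}/2^k$. So on $G$, every member of $\mathcal B_a$ has average within $4\sqrt{\beta_k/n_a}$ of that of $x_a$. For $\gamma\in(0,1]$, this error is at most $\gamma$ once
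$$n_a\ge N(\gamma):=\left\lceil\frac C{\gamma^2}\log\frac{K\log(3/\gamma)}\delta\right\rceil.\tag{6}$$

**Proof of Theorem 3.** Put
$$\Lambda=\log\frac{8KT}\eta,\qquad h=\left\lceil\frac{256\Lambda}{g^2}\right\rceil,\qquad\gamma=\frac\eta{4e^7K\sqrt{h^3\Lambda}}.$$
Consider the run of Full Start. Let $E$ be the event that $|\zeta_{a,t}|\le\sqrt{2\Lambda}$ and $|S_a-M_a\mu_a|\le\sqrt{M_a\Lambda/2}$ for all arms and all rounds $t\le T$. Each $M_a$ has at most $T$ possible values. The Gaussian tail bound and Hoeffding's inequality give $\mathbb P(E^c)\le4KTe^{-\Lambda}=\eta/2$.

On $E$, each index is within $4\sqrt{\Lambda/(M_a+1)}$ of its arm's mean. This is at most $g/4$ when $M_a\ge h$.

Call a round *close* if its two largest indices differ by at most $\gamma$. Since $\gamma<g/2$, on $E$ one of those two arms, say $c$, has $M_c<h$. We charge close rounds to plays of such arms, using a hazard-rate comparison like that of Abernethy et al. (2015).

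Fix $t$ and $c$. Condition on the data, the earlier rounds and $(\zeta_{b,t})_{b\ne c}$, and suppose $M_c<h$. Almost surely, arm $c$ is played exactly when $\zeta_{c,t}$ exceeds a threshold $\theta$. A close round involving $c$ requires $|\zeta_{c,t}-\theta|\le\gamma\sqrt h$.

Let $r=\Lambda^{-1/2}\ge\gamma\sqrt h$. If $|\theta|>\sqrt{2\Lambda}+r$, this requirement is incompatible with $|\zeta_{c,t}|\le\sqrt{2\Lambda}$. Otherwise, the normal density varies on $[\theta-r,\theta+r]$ by a factor at most $\exp(2r(\sqrt{2\Lambda}+2r))\le e^7$. In both cases,
$$\mathbb P\big(|\zeta_{c,t}-\theta|\le\gamma\sqrt h,\ |\zeta_{c,t}|\le\sqrt{2\Lambda}\big)\le2e^7\gamma\sqrt{h\Lambda}\ \mathbb P(\zeta_{c,t}>\theta).$$
Each arm $c$ is played at most $h$ times while $M_c<h$. Taking expectations and summing over $t$ and $c$,
$$\mathbb P(E\text{ holds and some round is close})\le2e^7\gamma\sqrt{h\Lambda}\,Kh=\eta/2.$$

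Now suppose $G$ holds and no round is close. By Theorem 6, at each reading step some dataset in $\mathcal B$ changes the action by altering only the at most two arms in $W$. An index moves by no more than its arm's historical average does. So one of these averages moves by more than $\gamma/2$, and by (6) that arm has $n_a<N(\gamma/2)$.

There are therefore at most $KN(\gamma/2)$ steps and $2KN(\gamma/2)$ reads. Since $\gamma^{-2}\le CK^2\Lambda^4/(g^6\eta^2)$, the claim follows. ∎

**Proof of Theorem 4.** Let $E$ be the event that, for every arm $a$ and every positive count $M_a\in\{H_a,\dots,H_a+T-1\}$, the pooled average is within $\sqrt{1.5}\,e_a$ of $\mu_a$. Hoeffding's inequality gives $\mathbb P(E^c)\le2K/T^2$. Work on $G\cap E$.

*Regret.* Each $U_a$ bounds the true UCB index from above, with equality for exhausted arms. So line 1 plays Full Start's action. Line 2 implies $\mu_b>V_c\ge V_a\ge\mu_a$ for all $a\ne b$. So it commits only to the best arm.

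*Reads.* Let $\varepsilon=1/200$. Call arm $a$ *settled* if
$$n_a\ge N_a:=\max\big\{N(\varepsilon\Delta_a),\ \lceil(\varepsilon\Delta_a)^{-2}\log T\rceil\big\}.$$
For a settled arm, $e_a\le\varepsilon\Delta_a$. By (6) and $E$, the numbers $U_a$, $V_a$ and $\mu_a^--\sqrt{1.5}\,e_a$ are then all within $4\varepsilon\Delta_a$ of $\mu_a$.

We claim that every execution of line 3 reads from an unsettled arm. Suppose $b$ is settled. Then $\mu_b+4\varepsilon\Delta_b\ge U_b\ge U_{a^\star}\ge\mu^\star$, which forces $b=a^\star$. Since line 2 did not apply,
$$\mu^\star-4\varepsilon\Delta_{a^\star}\le V_c\le U_c\le U_b\le\mu^\star+4\varepsilon\Delta_{a^\star}.\tag{7}$$

If $c$ were settled, (7) would give $\Delta_c\le8\varepsilon\Delta_c$, which is false.

Suppose $c$ were exhausted. By (7), $(\sqrt2-\sqrt{1.5})\,e_c\le8\varepsilon\Delta_{a^\star}$, so $e_c\le43\varepsilon\Delta_{a^\star}$. Then
$$V_c\le\mu_c+2\sqrt{1.5}\,e_c\le\mu_c+106\varepsilon\Delta_{a^\star}.$$
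With (7), this gives $\Delta_c\le110\varepsilon\Delta_{a^\star}<\Delta_{a^\star}$, which is also false.

So $c$ is unsettled and is read, proving the claim. Line 3 therefore runs at most $\sum_a\min(H_a,N_a)$ times, with at most two reads each time. ∎

### A.6. Proofs of Theorems 2 and 5

We use the following inequality (Kaufmann et al. 2016, Lemma 1). Run a policy on Bernoulli arms up to a bounded stopping time, and let $O_a$ count its observations of arm $a$. For any event $\mathcal D$ determined by the run and any mean vectors $\mu,\mu'\in(0,1)^K$,
$$\sum_a\mathbb E_\mu[O_a]\,\mathrm{kl}(\mu_a,\mu'_a)\ge\mathrm{kl}\big(\mathbb P_\mu(\mathcal D),\mathbb P_{\mu'}(\mathcal D)\big)\ge\mathbb P_\mu(\mathcal D)\log\frac1{\mathbb P_{\mu'}(\mathcal D)}-\log2.\tag{8}$$
Here $\mathrm{kl}$ is the Bernoulli relative entropy. When the history is i.i.d., reads and online plays are both fresh observations, so $O_a$ counts both.

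**Proof of Theorem 2(a).** Take $T=1$ and $w$ groups with one binary record each. The base algorithm plays action 1 if some record equals $1$, and action 2 otherwise. Let $x^a$ be the dataset whose only $1$ is in group $a$. A $0$-faithful policy can read group $a$ first, stop if it sees a $1$, and otherwise read everything. It reads one record on $x^a$.

Let $Q$ be the largest cost of a given $\delta$-faithful policy over the datasets $x^a$. On $x^a$, with probability at least $0.94$, it plays action 1 after at most $Q$ reads.

Its runs on $x^a$ and on the all-zero dataset agree until group $a$ is read. So it plays action 1 without reading $a$ with probability at most $0.01$. Hence, on the all-zero dataset, group $a$ is among its first $Q$ reads with probability at least $0.93$. Summing over $a$ gives $Q\ge0.93w$. ∎

**Proof of Theorem 2(b).** Let $h=H/2$. We may assume $h\ge36$, since otherwise the bound is negative. Under means $(3/4,1/4)$, Thompson sampling plays arm 2 first only if
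$$S_1-S_2+\sqrt{h+1}\,(\zeta_{1,1}-\zeta_{2,1})\le0.$$
The left side has mean $h/2$ and is sub-Gaussian with variance proxy $h/2+2(h+1)\le4.5h$. The event thus has probability at most $e^{-h/36}$. The same bound holds for UCB, without the Gaussian term, and symmetrically for the swapped means.

Apply (8), stopping at the first action, with $\mathcal D$ the event that this action is the best arm of the instance at hand. Since $\mathrm{kl}(3/4,1/4)<1$ and $\mathbb P_\mu(\mathcal D)\ge1/2$, the expected number of reads is at least $h/72-1$. ∎

**Proof of Theorem 5.** Consider any fixed instance with a unique best arm. Since $M_a\ge T$, for large $T$ Full Start plays only the best arm on the event $E$ from the proof of Theorem 4. Its expected regret is then at most $2K/T$. So the expected regret of $\pi_T$ is at most $2$ for large $T$.

Fix $a\ne a^\star$. Obtain $\mu'$ from $\mu$ by raising $\mu_a$ to $\mu^\star+\Delta_a/4\le7/8$. Let $\mathcal D$ be the event that $a$ is played at most $T/2$ times. The regret bounds on the two instances give
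$$\mathbb P_\mu(\mathcal D^c)\le\frac4{T\Delta_a},\qquad\mathbb P_{\mu'}(\mathcal D)\le\frac{16}{T\Delta_a}.$$
Also,
$$\mathrm{kl}(\mu_a,\mu'_a)\le\frac{(\mu_a-\mu'_a)^2}{\mu'_a(1-\mu'_a)}\le15\Delta_a^2.$$
By (8), $\mathbb E_\mu O_a\ge(1-o(1))(\log T)/(15\Delta_a^2)$. At most $2/\Delta_a$ of these observations, in expectation, are online plays. The rest are reads. Summing over $a\ne a^\star$ completes the proof. ∎
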